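# Blind equalization of arbitrary systems with diverse inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of $N$ inputs, lying in known random $K$-dimensional subspaces of $\mathbb R^L$, from the output of an unknown system. The system may be nonlinear, noisy, time-varying or adversarial, provided that it sees only the inputs and not the subspaces. The benchmark is the error $e$ of the best equalizer in a given linear class of dimension $\delta NL$, fitted with knowledge of the inputs. Suppose that $K/(L-K)\to\kappa\in(0,\infty)$ and $N=o(L)$. We show that a Krylov iteration followed by a semidefinite program recovers the input directions in polynomial time, with mean squared sine at most**
$$\delta+\tfrac14\big(\sqrt{\kappa\delta}+\sqrt{\kappa\delta+4e}\big)^2$$
**plus any fixed tolerance. When also $N\to\infty$, this bound, capped at 1, is optimal in the worst case over systems and classes, among all receivers given the output and the subspaces.**

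## I. Introduction

An unknown system is driven by the inputs
$$x_n=C_nm_n,\qquad n\in[N].$$
The $m_n$ are fixed unit vectors, and the $C_n$ are independent standard Gaussian $L\times K$ matrices with $1\le K<L$. The output is
$$y=\Psi(x_1,\dots,x_N;\ \text{noise}),\tag{1}$$
where $\Psi$ is an arbitrary measurable map and the noise is independent of the $C_n$. A *receiver* is given $y$ and the subspaces $V_n=\operatorname{range}C_n$. Since $\Psi$ may rescale each input, we ask only for the directions $u_n=x_n/\|x_n\|$, up to sign. The error of a unit vector $\hat u_n$ is
$$s_n=1-\langle\hat u_n,u_n\rangle^2 .$$

Ahmed, Cosse and Demanet [1] introduced this input model for convolutions $y_n=h*x_n$. Their point was that diversity of the inputs can replace the subspace assumption that [2] places on $h$. Real channels also contain saturating amplifiers, quantizers and interference. We ask whether diversity can replace the model of the system altogether, and at what price.

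Some systems destroy their inputs, so a guarantee has to be relative to a benchmark. An *equalizer class* is the linear span of $d$ known maps $\psi_1,\dots,\psi_d$ from outputs to $(\mathbb R^L)^N$. Examples are linear filters, Volterra series, and linear readouts of a fixed neural network. Let
$$U=\operatorname{span}\{\psi_1(y),\dots,\psi_d(y)\},$$
let $\Pi$ be the orthogonal projector onto $U$, and let $u=(u_1,\dots,u_N)$. Recovery is governed by
$$e=\frac{\|u-\Pi u\|^2}{N},\qquad \delta_n=\frac{\operatorname{tr}\Pi_{nn}}{L},\qquad \delta=\frac1N\sum_n\delta_n\le\frac{d}{NL}.\tag{2}$$
Here $e$ is the error of the best equalizer *trained on the very inputs that we want to recover*. The leverage $\delta_n$ measures how much of the class acts on block $n$.

Our method uses lifting, as do [1] and [2]. Training an equalizer means maximizing $\sum_n(2\langle u_n,z_n\rangle-\|z_n\|^2)$ over $z\in U$. The receiver does not know $u_n$, but it does know
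$$Q_n=I-\tfrac{L-1}{L-K}P_{V_n^\perp},$$
whose conditional mean is $u_nu_n^{\mathsf T}$. Replacing $zz^{\mathsf T}$ by a matrix $Z$ leads to
$$\begin{aligned}\text{maximize}\quad&\sum_n\big[a_n\,\varphi(\langle Q_n,Z_{nn}\rangle)-\operatorname{tr}Z_{nn}\big]\\ \text{subject to}\quad&Z\succeq0,\quad \operatorname{range}Z\subset\mathcal L .\end{aligned}\tag{3}$$
In the basic version $a_n=1$ and $\mathcal L=U$. The concave function $\varphi(s)$ equals $2\sqrt s$ for $s\ge\eta^2$ and $s/\eta+\eta$ otherwise, where $\eta>0$ is a smoothing parameter. To round a solution, draw an eigenvector of $Z_{nn}$ with probability proportional to its eigenvalue, project it onto $V_n$, and normalize. If $Z_{nn}$ or the projection vanishes, output any unit vector of $V_n$.

Earlier guarantees for diverse inputs assume a convolution. They cover nuclear norm minimization [1], [3], [4], and least squares or spectral methods for invertible filters [5]. The use of code redundancy for blind equalization goes back at least to [6], and syndrome losses [7] and channel-agnostic equalizers [8] have been studied empirically. To our knowledge, no oracle inequality or minimax value was known for model (1).

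For $N=1$ the problem concerns two subspaces in random position. The threshold $\rho$ below is then a reparametrization of the known threshold of spiked canonical correlation analysis [9]; see [10] for the angles and [11] for optimality. The difficulty here is that $U$ can couple the $N$ blocks arbitrarily and can depend adversarially on $u$.

## II. Main Results

For a rate $R\in(0,1)$, put $\kappa=R/(1-R)$ and
$$\rho(\delta)=\delta+\sqrt{\kappa\delta(1-\delta)},\qquad \Phi(e,\delta)=\min\Big\{1,\ \delta+\tfrac14\big(\sqrt{\kappa\delta}+\sqrt{\kappa\delta+4e}\big)^2\Big\}.$$
In Theorems 1, 3 and 4, expectations are conditional on $(x,y)$, where $x=(x_1,\dots,x_N)$. Running time counts real arithmetic operations, given a basis of $U$.

Our main result says that a system must spend distortion $1-\rho(\delta_n)$ in order to hide input $n$.

**Theorem 1.** *Fix $R\in(0,1)$ and $\varepsilon>0$. There are $c>0$ and a randomized polynomial-time receiver with the following property. If $|K/L-R|\le c$ and $N\le cL$, then for every system and every equalizer class,*
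$$\frac1N\sum_n\big(1-\rho(\delta_n)\big)_+\,\mathbb E s_n\le e+\frac1N\sum_n\big(\rho(\delta_n)-1\big)_++\varepsilon,\tag{4}$$
$$\frac1N\sum_n\mathbb E s_n\le\Phi(e,\delta)+\varepsilon.\tag{5}$$

The receiver does not need to know $e$. The function $\Phi$ cannot be lowered.

**Theorem 2.** *Fix $e_0\in[0,1]$, $\delta_0\in(0,1]$ and $\varepsilon>0$, and let $K/L\to R\in(0,1)$. For all large $L$ and every $N$, there are a system and a class with $d\le\delta_0NL$ and with $e\le e_0+\varepsilon$ always, for which every receiver satisfies*
$$\frac1N\sum_n\mathbb E s_n\ge\Phi(e_0,\delta_0)-\frac1N-\varepsilon .$$

Thus $\Phi$ is the minimax error when $1\ll N\ll L$. It is below 1 exactly when $1-e>\rho(\delta)$. Theorem 2 places no limit on running time. It does use the convention that receivers know the subspaces $V_n$, and we do not claim it for receivers that also exploit the Gaussian bases $C_n$.

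When the system and the class treat all inputs alike, the same method also obtains a coding gain.

**Theorem 3.** *Fix $R,\delta_0\in(0,1)$, $g\in(\rho(\delta_0),1]$ and $\varepsilon>0$. There are $c>0$ and a polynomial-time receiver with the following property. If $|K/L-R|\le c$, $N\le cL$, and*
$$|\delta_n-\delta_0|\le c,\qquad|\langle u_n,(\Pi u)_n\rangle-g|\le c\qquad\text{for all }n,$$
*then*
$$\frac1N\sum_n\mathbb Es_n\le\frac{\Upsilon}{1+\Upsilon}+\varepsilon,\qquad \Upsilon=\frac{R\,g(1-g)}{(g-\delta_0)^2-\kappa\delta_0(1-\delta_0)}.$$

Two simpler statements need no restriction on $N$.

**Theorem 4.** *Let $1\le K<L$ and $N\ge1$.*

*(i) Put $\zeta=\delta+1/L$. The basic program (3) with $\eta=\zeta^{1/4}$ satisfies*
$$\frac1N\sum_n\mathbb Es_n\le e+C\frac{L}{L-K}\zeta^{1/5},$$
*where $C$ is an absolute constant.*

*(ii) If $x\in U$, then almost surely the $n$th block projection of $U\cap\bigoplus_jV_j$ equals $\operatorname{span}(x_n)$ for all but at most $(d-1)/(L-K)$ indices $n$.*

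## III. Mathematical Argument

Except in Section III-F, we condition on $(x,y)$. Then $u$ and $U$ are fixed. By Gaussian invariance, the $V_n$ are independent, and $V_n$ is uniform among the $K$-dimensional subspaces containing $u_n$.

Write $P_u=\operatorname{blockdiag}(u_nu_n^{\mathsf T})$. A matrix is *block-scalar* if it is block diagonal and each block is a multiple of the identity.

Program (3) loses almost nothing when $\mathcal L$ has small dimension. We therefore set aside a few parity checks, and use the others to replace $U$ by a small space that still contains a good estimate of $u$.

### A. The convex program

**Lemma 1.** *Let the blocks have dimension $L'>K$, and define $Q_n$ with $L'$ in place of $L$. Fix a subspace $\mathcal L$ and weights $a_n\in[0,1]$, and put*
$$\omega=\frac{L'-1}{L'-K},\qquad\zeta=\frac{N+\dim\mathcal L}{NL'},\qquad\eta=\zeta^{1/4}.$$
*Then the rounded solution of (3) satisfies*
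$$\sum_na_n^2\,\mathbb Es_n\le\operatorname{dist}^2\big((a_nu_n)_n,\mathcal L\big)+CN\omega\zeta^{1/5}.$$

*Proof.* Note that $1/L'\le\zeta\le2$. Write $Q_n=u_nu_n^{\mathsf T}+X_n$, so that $\|X_n\|\le\omega$. For fixed $z$,
$$z_n^{\mathsf T}X_nz_n=\|(z-P_uz)_n\|^2\,\beta_n,$$
where the $\beta_n$ are independent and centered. By concentration on the sphere, they are sub-Gaussian with variance proxy $C\omega^2/L'$. Define
$$\Lambda=\sup_{z\in\mathcal L,\ \|z\|\le1}\ \sum_n|z_n^{\mathsf T}X_nz_n|^{1/2}.$$

Take an $r$-net of the unit ball of $\mathcal L$ with at most $(1+2/r)^{\dim\mathcal L}$ points. Moving $z$ to the net changes the sum by at most $\sqrt{2N\omega r}$. At a net point the sum is at most $(\sum_n|\beta_n|)^{1/2}$. The sub-Gaussian maximal inequality, over the net and the $2^N$ sign patterns, gives
$$\mathbb E\max\sum_n|\beta_n|\le CN\omega\sqrt{\zeta\log(3+2/r)}.$$
Choosing $r=\sqrt\zeta$ yields $\mathbb E\Lambda\le C\sqrt{N\omega}\,\zeta^{1/5}$.

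For feasible $Z$, draw $z\sim\mathcal N(0,Z)$. Every quadratic polynomial $f$ in Gaussian variables satisfies $(\mathbb E|f|)^{1/2}\le C\,\mathbb E|f|^{1/2}$ [12, Chs. 5–6]. Hence
$$\sum_n|\langle X_n,Z_{nn}\rangle|^{1/2}\le C\Lambda\sqrt{\operatorname{tr}Z}.\tag{6}$$

We have $\varphi(s)\le2\sqrt{s_+}+\eta$ and $Q_n\preceq I$, so the $n$th term of (3) is at most $4-\frac12\operatorname{tr}Z_{nn}$. The objective is nonnegative at $0$. Therefore a maximizer $Z$ exists and has $\operatorname{tr}Z\le8N$. By (6) and the inequality $2a\sqrt s-t\le a^2s/t$, the optimal value is at most
$$\sum_na_n^2\frac{u_n^{\mathsf T}Z_{nn}u_n}{\operatorname{tr}Z_{nn}}+C\Lambda\sqrt N+\eta N,$$
with $0/0=0$. The $n$th ratio is at most the mean of $1-s_n$ over the rounding.

For a lower bound, let $v$ be the projection of $(a_nu_n)_n$ onto $\mathcal L$. The function $\varphi$ is $\eta^{-1}$-Lipschitz and dominates $2\sqrt s$ on $s\ge0$. So the value at $vv^{\mathsf T}$ is at least
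$$\sum_n\big(a_n^2-\|a_nu_n-v_n\|^2\big)-\eta^{-1}\sum_n|v_n^{\mathsf T}X_nv_n|.$$
The subtracted term has mean at most $CN\omega/(\eta\sqrt{L'})\le CN\omega\zeta^{1/4}$. Comparing the two bounds proves the lemma. ∎

The proof also shows that solving (3) to additive accuracy $\varepsilon N$, with $\varepsilon\le1$, adds only $\varepsilon N$ to the bound. This takes polynomial time.

*Proof of Theorem 4.* Part (i) is Lemma 1. For (ii), generate $V_n^\perp$ by $L-K$ independent Gaussian vectors in $u_n^\perp$, and view each as a linear functional on $U$.

Fix one functional from block $n$, and consider the common kernel of all the others. If this kernel contains some $z$ with $z_n\notin\operatorname{span}(u_n)$, then by independence the fixed functional is almost surely nonzero on the kernel. Consequently, every functional of a failed block lies outside the span of all the other functionals. Those of the failed blocks are thus linearly independent. They all vanish at $x$, so there are at most $d-1$ of them. ∎

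### B. The receiver

The parameters are a small $\varepsilon>0$ and a large integer $T$. From now on, constants may depend on $R$, and subscripts show any further dependence. We take $c\le\min\{\varepsilon,1/(4T^3)\}$, so that $L\ge4T^3$.

1. Enlarge each $V_n$ by $\lceil\varepsilon L\rceil$ uniformly random directions, obtaining $\tilde V_n$ of dimension $\tilde K$. Let $\tilde P$ project onto $\bigoplus\tilde V_n$, and set
$$\tilde R=\frac{\tilde K-1}{L-1},\qquad\tilde\kappa=\frac{\tilde R}{1-\tilde R},\qquad W=\frac{\tilde P-\tilde RI}{1-\tilde R}.$$

2. Set $\sigma_n=\sqrt{\tilde\kappa\delta_n(1-\delta_n)}+\varepsilon$. If $|1-\delta_n-\sigma_n|<\varepsilon$, increase $\sigma_n$ by $2\varepsilon$. Put
$$\rho_n=\delta_n+\sigma_n,\qquad w_n=(1-\rho_n)_+.$$
Then $|1-\rho_n|\ge\varepsilon$, $\ \varepsilon\le\rho_n\le C$, and $|\rho_n-\rho(\delta_n)|\le C\varepsilon$.

3. Let $\Delta$, $A$, $B$ be block-scalar with entries $\delta_n$, $(1-w_n)/\rho_n$, $w_n/\rho_n$, respectively. Put
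$$S=\Pi-\Delta,\qquad G=\Delta+SW,\qquad\big(G(A+\theta B)\big)^t=\sum_{i=0}^t\theta^iG_{t,i}.$$

4. Draw independent uniform subspaces $\mathcal S_n\subset\mathbb R^L$ of dimension $\lceil L/T^3\rceil$. With $\mathcal S=\bigoplus\mathcal S_n$, form the Krylov space
$$\mathcal K=\sum_{0\le i\le t<T}G_{t,i}\,\mathcal S.$$

5. Solve and round (3) in the ambient blocks $\tilde V_n$, with $a_n=\sqrt{w_n}$ and $\mathcal L=\{(\sqrt{w_n}(\tilde Pv)_n)_n:v\in\mathcal K\}$.

Given the $\tilde V_n$ and $\mathcal S$, the $V_n$ are independent and uniform subject to $u_n\in V_n\subset\tilde V_n$. Lemma 1 therefore applies, with $\omega\le1/\varepsilon$ and $\zeta\le C/T$:
$$\sum_nw_n\mathbb Es_n\le\mathbb E\min_{v\in\mathcal K}\sum_nw_n\|u_n-(\tilde Pv)_n\|^2+\frac{CN}{\varepsilon T^{1/5}}.\tag{7}$$
It remains to exhibit one good vector in $\mathcal K$. This vector may depend on $u$.

### C. Three auxiliary lemmas

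We alternate trace-free matrices, an idea taken from orthogonal approximate message passing [13]. The first lemma is a quantitative form of asymptotic freeness with amalgamation [14]. For a matrix $M$ on $(\mathbb R^p)^N$, let $\tau(M)$ be block-scalar with entries $\operatorname{tr}M_{nn}/p$.

**Lemma 2.** *Let $p\ge3$ and $X=\operatorname{blockdiag}(O_nHO_n^{\mathsf T})$, where the $O_n$ are independent and Haar distributed in $SO(p)$. Suppose that $H$ is symmetric and traceless, with $H^2=\tilde\kappa I+(1-\tilde\kappa)H$. Let $M_i$ be deterministic, with bounded norms and $\|\tau(M_i)\|\le\nu$, where $\nu\ge1/p$. Then*
$$\|\mathbb E[XM_1X\cdots M_{k-1}X]\|\le C_k\nu,$$
*where $C_k$ depends only on $k$ and on bounds for $\tilde\kappa$ and the $\|M_i\|$.*

*Proof.* We use induction on $k$, starting from $\mathbb EX=0$. Let $J$ range over the elementary antisymmetric matrices $\mathbf e_a\mathbf e_b^{\mathsf T}-\mathbf e_b\mathbf e_a^{\mathsf T}$, $a<b$, within each block. Direct calculation gives
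$$\mathcal J(M):=\sum_JJMJ=\operatorname{blockdiag}(M_{nn}^{\mathsf T})-p\,\tau(M),\qquad\sum_J[J,[J,X]]=-2pX.$$

The law of $X$ is invariant under conjugation by $\exp(tJ)$. Integrating by parts along these rotations gives
$$\mathbb E[XM_1X\cdots M_{k-1}X]=\frac1{2p}\sum_{j=1}^{k-1}\sum_J\mathbb E\big[[J,X]\,Y_j\,[J,X]\,Y_j'\big].$$
Here $Y_j=M_1X\cdots XM_j$, and $Y_j'$ is the part of the word after the $(j+1)$st $X$. Moreover,
$$\sum_J[J,X]Y[J,X]=\mathcal J(XY)X-\mathcal J(XYX)-X\mathcal J(Y)X+X\mathcal J(YX).$$

After division by $2p$, the transposed terms are $O(1/p)$. For the trace terms, use $\tau(YX)=\tau(XY)$ and
$$\tau(XYX)=\tilde\kappa\tau(Y)+(1-\tilde\kappa)\tau(XY).$$
Each trace term then has the form $DM'$, where $M'$ is bounded and $D$ is $\tau(Y_j)$ or $\tau(XY_j)$. The induction hypothesis, or the assumption on $\tau(M_1)$, gives $\|\mathbb ED\|\le C_k\nu$.

Each scalar $D_n$ is a $C_kp^{-1/2}$-Lipschitz function of $(O_1,\dots,O_N)$ in the Frobenius metric. A 1-Lipschitz function on $SO(p)^N$ has variance at most $C/p$, uniformly in $N$ [15, Thm. 5.17]. So for unit vectors $a,b$,
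$$|\mathbb E\,a^{\mathsf T}(D-\mathbb ED)M'b|\le C_k\Big(\sum_n\|a_n\|^2\operatorname{Var}D_n\Big)^{1/2}\le C_k/p.\qquad∎$$

Call a random vector $\xi$ *regular* if it is a sum of boundedly many terms
$$D_0\,SWD_1\cdots SWD_j\,b.$$
Here $j\ge0$ is bounded, the $D_i$ are bounded deterministic block-scalar matrices, and $b$ is deterministic with $P_ub=0$. All these bounds may depend on $\varepsilon$ and $T$. Let $[\xi]$ denote the sum of $\|b\|$ over the terms.

**Lemma 3.** *Let $\xi$ be regular, $b'$ deterministic, and $D$ bounded, deterministic and block-scalar. With $\nu=C_{\varepsilon,T}N/L$,*
$$|\mathbb E\langle b',W\xi\rangle|\le\nu\|b'\|[\xi],\qquad|\mathbb E\langle\xi,DW\xi\rangle|\le\nu[\xi]^2,$$
$$\Big|\mathbb E\|SW\xi\|^2-\sum_n\tilde\kappa\delta_n(1-\delta_n)\mathbb E\|\xi_n\|^2\Big|\le\nu[\xi]^2 .$$

*Proof.* Write $W=P_u+X$. The matrix $X$ is supported on $\ker P_u$, where it has the law of Lemma 2 with $p=L-1$.

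Put $M=S^2-\Delta(I-\Delta)$. Both $S$ and $M$ have zero block traces. Expand every $W$ in
$$\langle b',W\xi\rangle,\qquad\langle\xi,DW\xi\rangle,\qquad\langle W\xi,MW\xi\rangle.$$
The rightmost $W$ acts on $\ker P_u$, so each nonzero word contains an $X$. A matrix between two consecutive $X$'s either has zero block traces, or contains $P_u$ and so has rank at most $N$. Compression to $\ker P_u$ changes each block trace by a bounded amount. Lemma 2 therefore bounds all three expectations.

The last claim now follows from $W^2=\tilde\kappa I+(1-\tilde\kappa)W$ and the second claim. ∎

The next lemma is deterministic. It decomposes the trained equalizer into modes that the iteration can sustain.

**Lemma 4.** *There are $z^0,z^1,\ldots\in U$ with $\sum_k\|z^k\|^2\le C_\varepsilon N$ such that*
$$z^k=\Pi\big(AP_uz^k+BP_uz^{k+1}\big).\tag{8}$$
*With $f^k=z^k-P_uz^k$, they also satisfy*
$$\sum_nw_n\big(1-\langle u_n,z_n^0\rangle\big)^2+\sum_k\|f^k\|^2\le Ne+\sum_n(\rho_n-1)_+.\tag{9}$$

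*Proof.* Write $g_n(z)=\langle u_n,z_n\rangle$. On $U$, define the nonnegative quadratic forms
$$\mathfrak a(z)=\|z\|^2-\langle z,AP_uz\rangle=\|z-P_uz\|^2+\sum_{\rho_n>1}(1-\rho_n^{-1})g_n(z)^2,$$
$$\mathfrak b(z)=\langle z,BP_uz\rangle=\sum_{\rho_n<1}(\rho_n^{-1}-1)g_n(z)^2.$$
By step 2, $\mathfrak a+\mathfrak b$ is comparable to $\|z\|^2$, with constants depending on $\varepsilon$.

Diagonalize the two forms simultaneously. This writes $z^*=\Pi u$ as a sum of vectors $p_j$, orthogonal for both forms, with $\mathfrak a(p_j,\cdot)=\theta_j\mathfrak b(p_j,\cdot)$ on $U$. We set $\theta_j=\infty$ when $\mathfrak b(p_j)=0$. For finite $\theta_j$ we have $p_j=\Pi(A+\theta_jB)P_up_j$. Define
$$z^k=\sum_{\theta_j<1}(1-\theta_j)\theta_j^k\,p_j,\qquad 0^0=1.$$
Then (8) holds. The norm bound follows from $\sum_k(1-\theta)^2\theta^{2k}=\frac{1-\theta}{1+\theta}\le1$.

For $\theta<1$ we have $\theta^2+\theta\frac{1-\theta}{1+\theta}\le\theta$. For $\theta_j\ge1$ we have $\mathfrak b(p_j)\le\mathfrak a(p_j)$. Summing over the modes gives
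$$\mathfrak b(z^*-z^0)+\sum_k\mathfrak a(z^k)\le\mathfrak a(z^*).\tag{10}$$

If $\rho_n<1$, then $w_n+\rho_n=1$, and Cauchy–Schwarz gives
$$w_n(1-g_n(z^0))^2\le(1-g_n(z^*))^2+\frac{w_n}{\rho_n}\,g_n(z^*-z^0)^2.$$
By (10), the left side of (9) is thus at most
$$\sum_{\rho_n<1}(1-g_n(z^*))^2+\mathfrak a(z^*).$$
On the blocks with $\rho_n>1$, use $(1-\rho^{-1})g^2\le(1-g)^2+\rho-1$, which is a rearrangement of $(g-\rho)^2\ge0$. Since
$$\|z^*-P_uz^*\|^2+\sum_n(1-g_n(z^*))^2=Ne,$$
we obtain (9). ∎

### D. Proof of Theorem 1

Let $q_n=P_{\mathcal S_n}u_n/\|P_{\mathcal S_n}u_n\|^2$. Then $\langle q_n,u_n\rangle=1$, and the inverse moment of the beta law gives
$$\mathbb E\|q_n\|^2=\frac{L-2}{\dim\mathcal S_n-2}\le2T^3.$$
Define
$$v^{0,k}=\big(\langle u_n,z_n^k\rangle q_n\big)_n\in\mathcal S,\qquad v^{t+1,k}=G\big(Av^{t,k}+Bv^{t,k+1}\big).$$
By induction, $v^{t,k}=\sum_iG_{t,i}v^{0,k+i}$. In particular $v^{t,0}\in\mathcal K$ for $t<T$.

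Put $\xi^{t,k}=v^{t,k}-P_uz^k$ and $\chi^{t,k}=A\xi^{t,k}+B\xi^{t,k+1}$. Since $GP_u=\Pi P_u$, equation (8) gives
$$\xi^{t+1,k}-\Delta\chi^{t,k}=SW\chi^{t,k}+f^k.\tag{11}$$

We have $P_u\xi^{0,k}=P_uf^k=0$. So, given $\mathcal S$, the vectors $\xi^{t,k}$ and $\chi^{t,k}$ are regular for $t<T$. They involve only $\xi^{0,j}$ and $f^j$ with $k\le j\le k+T$. Hence the errors in Lemma 3, summed over $k$ and averaged over $\mathcal S$, are at most $r:=C_{\varepsilon,T}N^2/L$.

We track the quantities
$$\mathcal E_t=\sum_{k,n}\frac{\sigma_n}{\rho_n}\mathbb E\|\xi_n^{t,k}\|^2,\qquad\ell_t=\sum_n\frac{\sigma_n}{\rho_n}w_n\mathbb E\|\xi_n^{t,0}\|^2,\qquad F=\sum_k\|f^k\|^2.$$
Lemma 4 gives $\mathcal E_0\le C_\varepsilon T^3N$ and $F\le CN$.

Whenever $\rho=\delta+\sigma$ with $\delta\ge0$ and $\sigma>0$,
$$\|\xi-\delta\chi\|^2+\delta\sigma\|\chi\|^2-\frac\sigma\rho\|\xi\|^2=\frac\delta\rho\|\xi-\rho\chi\|^2\ge0.\tag{12}$$
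Apply this to each block of (11), and then use Lemma 3:
$$\mathcal E_{t+1}\le F+r+\sum_{k,n}\big[\tilde\kappa\delta_n(1-\delta_n)+\delta_n\sigma_n\big]\mathbb E\|\chi_n^{t,k}\|^2 .$$
The bracket is at most $\sigma_n(\rho_n-\varepsilon)\le(1-\gamma)\sigma_n\rho_n$, where $\gamma=\varepsilon/C\le1/2$.

Next, $\rho_n\chi_n^{t,k}=(1-w_n)\xi_n^{t,k}+w_n\xi_n^{t,k+1}$ is a convex combination. Therefore
$$\sum_k\|\rho_n\chi_n^{t,k}\|^2\le\sum_k\|\xi_n^{t,k}\|^2-w_n\|\xi_n^{t,0}\|^2.$$
Combining these estimates yields
$$\mathcal E_{t+1}\le F+r+(1-\gamma)(\mathcal E_t-\ell_t).$$
It follows that some $t<T$ satisfies
$$(1-\gamma)\ell_t\le F+r+(1-\gamma)^T\mathcal E_0,\tag{13}$$
since otherwise the recursion would force $\mathcal E_T<0$. Fix this $t$.

We have $\tilde P=\tilde RI+(1-\tilde R)W$ and $P_u=P_uW$. The first two claims of Lemma 3 therefore give, after enlarging the constant in $r$,
$$\mathbb E\sum_nw_n\|u_n-(\tilde Pv^{t,0})_n\|^2\le\sum_nw_n(1-\langle u_n,z_n^0\rangle)^2+\tilde R\sum_nw_n\mathbb E\|\xi_n^{t,0}\|^2+r.$$
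If $w_n>0$, then $\tilde\kappa\delta_n<1-\delta_n$. This implies $\tilde\kappa\delta_n\le\sigma_n$, that is, $\tilde R\le\sigma_n/\rho_n$. The middle term above is thus at most $\ell_t$.

Now (7), (9) and (13) give
$$\frac1N\sum_nw_n\mathbb Es_n\le e+\frac1N\sum_n(\rho_n-1)_++C\varepsilon+C_\varepsilon T^3(1-\gamma)^T+\frac C{\varepsilon T^{1/5}}+C_{\varepsilon,T}\frac NL.$$
Choose $T$ large and then $c$ small. Since $|\rho_n-\rho(\delta_n)|\le C\varepsilon$, this proves (4) after renaming $\varepsilon$.

To deduce (5), take $\lambda\in(0,1]$, and put $b=1-\lambda/2$ and $\bar w_n=(1-\rho(\delta_n))_+$. As $0\le s_n\le1$, we have $bs_n\le\bar w_ns_n+(b-\bar w_n)_+$. Also,
$$(b-\bar w_n)_++(\rho(\delta_n)-1)_+=\big(\rho(\delta_n)-\tfrac\lambda2\big)_+\le\delta_n\Big(b+\frac\kappa{2\lambda}\Big),$$
because $2\sqrt{\kappa\delta_n(1-\delta_n)}\le\lambda(1-\delta_n)+\kappa\delta_n/\lambda$. Hence (4) implies
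$$\frac1N\sum_n\mathbb Es_n\le\delta+\frac{2e+\kappa\delta/\lambda}{2-\lambda}+2\varepsilon.\tag{14}$$

Let $r_0=\frac12(\sqrt{\kappa\delta}+\sqrt{\kappa\delta+4e})$ and $\lambda=\sqrt{\kappa\delta}/r_0$. Then $e=(1-\lambda)r_0^2$, and the fraction in (14) equals $r_0^2$. If $\delta=0$, let $\lambda\to0$ instead. This proves (5), again after renaming $\varepsilon$. ∎

### E. Proof of Theorem 3

We use the same receiver. Here constants may also depend on $g$ and $\delta_0$, and $o(\cdot)$ refers to $c\to0$ with $\varepsilon$ and $T$ fixed.

For small $\varepsilon$, the $w_n$ agree up to $o(1)$ and exceed $(1-\rho(\delta_0))/2$. So some $\theta$ gives $A+\theta B=g^{-1}I+o(1)$. Up to a mean square error $o(N)$, the vector $v^t=(G(A+\theta B))^tq$ equals $u+\xi^t$, where
$$\xi^0=q-u,\qquad\xi^{t+1}=G\xi^t/g+f,\qquad f=(I-P_u)\Pi u/g.$$
We have $\|f\|^2=N(1-g)/g+o(N)$.

Apply (12) with $\rho=g$ and $\chi=\xi^t/g$, followed by Lemma 3:
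$$\frac{g-\delta_0}g\,\mathbb E\|\xi^{t+1}\|^2\le\|f\|^2+\frac{\tilde\kappa\delta_0(1-\delta_0)+\delta_0(g-\delta_0)}{g^2}\,\mathbb E\|\xi^t\|^2+o(N).$$
For small $\varepsilon$ this recursion is a strict contraction, because $g>\rho(\delta_0)$. Its initial value is at most $2T^3N$. For large $T$ we obtain
$$\tilde R\,\mathbb E\|\xi^{T-1}\|^2\le N(\Upsilon+C\varepsilon)+o(N).$$
By Lemma 3,
$$\mathbb E\Big\|u-\frac{\tilde Pv^{T-1}}{1+\Upsilon}\Big\|^2\le N\Big(\frac{\Upsilon^2+\Upsilon}{(1+\Upsilon)^2}+C\varepsilon\Big)+o(N).$$
Since $v^{T-1}\in\mathcal K$, inequality (7) completes the proof. ∎

### F. Proof of Theorem 2

We first show how to hide one input. The argument uses the second moment method, in the manner of [16].

**Lemma 5.** *Let $K/L\to R$ and $k/L\to\delta'\in(0,1-R]$. Let $\mathcal I\subset(\delta',\rho(\delta'))$ be a compact interval of positive length. Let $u$ be uniform on the unit sphere of a known $K$-dimensional subspace $V\subset\mathbb R^L$. Given $u$, draw a uniform $k$-dimensional subspace $U$ conditioned on $\|P_Uu\|^2\in\mathcal I$. Then $\mathbb E\langle\hat u,u\rangle^2\to0$, uniformly over unit-norm estimators $\hat u(U,V)$.*

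*Proof.* Let $u'$ be a second independent draw from the posterior, and put $q=\langle u,u'\rangle$. With $\Sigma=\mathbb E[uu^{\mathsf T}\mid U]$,
$$\mathbb E\langle\hat u,u\rangle^2\le\mathbb E\|\Sigma\|_F\le(\mathbb Eq^2)^{1/2}.$$
It suffices to show that $\mathbb P(|q|>r)\to0$ for each fixed $r\in(0,1)$.

Let $\mathbb E_0$ denote expectation over an unconditioned uniform $U$, and let $\ell_u(U)$ be the likelihood ratio. Splitting according to whether $\int\ell_u\,du\le1/L$ gives
$$\mathbb P(|q|>r)\le\frac1L+L\iint\mathbf 1_{|q|>r}\,\mathbb E_0[\ell_u\ell_{u'}]\,du\,du'.\tag{15}$$
The integrals are over the sphere of $V$, and the integrand depends only on $q$.

In dimension $m$, the inner product of two independent uniform unit vectors has density $c_m(1-q^2)^{(m-3)/2}$, where $c_m$ is increasing and $c_m\le\sqrt m$. Put $H(q)=-\log(1-q^2)$. Comparing dimensions $K$ and $L$ bounds the double integral in (15) by
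$$\mathbb E'\big[\mathbf 1_{|q|>r}\exp\big((L-K)H(q)/2\big)\big].\tag{16}$$
Under $\mathbb E'$, the subspace $U$ is fixed, and $u,u'$ are independent uniform unit vectors of $\mathbb R^L$ conditioned on $\|P_Uu\|^2,\|P_Uu'\|^2\in\mathcal I$.

Let $a$ and $b$ be the cosines between the components of $u,u'$ in $U$ and in $U^\perp$, respectively. They are independent, with the above densities for $m=k$ and $m=L-k$. Let $g\in\mathcal I$ be the mean of $\|P_Uu\|^2$ and $\|P_Uu'\|^2$. Then $|q|\le g|a|+(1-g)|b|$.

The function $\sqrt H$ is increasing and convex on $[0,1)$, being the $\ell^2$ norm of $(q^j/\sqrt j)_{j\ge1}$. With $\delta_L=k/L$, Cauchy–Schwarz gives
$$H(q)\le\Big(1+\frac{(g-\delta_L)^2}{\delta_L(1-\delta_L)}\Big)\big(\delta_LH(a)+(1-\delta_L)H(b)\big).$$
For large $L$, the first factor stays below $1+\kappa=1/(1-R)$ by a fixed margin. So there is a fixed $\alpha<1$ with
$$(L-K)H(q)/2\le\alpha Y,\qquad Y=\big(kH(a)+(L-k)H(b)\big)/2.$$

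Fix $\alpha'\in(\alpha,1)$. The explicit densities give $\mathbb E'\exp(\alpha'Y)\le4L$ for large $L$. On the event $|q|>r$ we have $Y\ge(L-K)H(r)/2$. Thus (16) is exponentially small in $L$, and (15) tends to zero. ∎

Now put $p=\Phi(e_0,\delta_0)$ and $\delta'=\min\{\delta_0/p,\,1-R\}$. We claim that
$$p\,(1-\rho(\delta'))\le e_0.\tag{17}$$
If $\delta'=1-R$, the left side is zero. Otherwise it equals $r^2-r\sqrt{\kappa\delta_0}$ with $r=\sqrt{p-\delta_0}$. By the definition of $\Phi$, this $r$ is at most the positive root of $r^2-r\sqrt{\kappa\delta_0}=e_0$, which proves (17).

Take $k=\lfloor\delta'L\rfloor-1$, and choose $\mathcal I$ within $\varepsilon$ of $\rho(\delta')$. On each of the first $\lfloor pN\rfloor$ blocks, the system independently outputs a subspace $U_n$ drawn as in Lemma 5. On every other block it outputs $u_n$.

The class consists of bases of the $U_n$, each placed in its own block, together with one vector that stacks the revealed $u_n$. For large $L$ we have $d=k\lfloor pN\rfloor+1\le\delta_0NL$. By (17), $e\le e_0+\varepsilon$.

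The blocks are independent, and $u_n$ is uniform on the sphere of $V_n$ given $V_n$. Lemma 5 therefore gives $\mathbb Es_n\to1$ for each $n\le\lfloor pN\rfloor$, uniformly over receivers. This proves Theorem 2. ∎

## IV. Examples

*Noisy convolution.* Let $y_n=h*x_n+\text{noise}_n$, with circular convolution and an arbitrary filter $h$. Suppose that the noise vectors are i.i.d., centered, Gaussian and circularly stationary, with any positive spectrum. Take the class of all linear filters, applied identically to each $y_n$. Let
$$e_W=\frac1L\sum_\ell\frac1{1+\mathrm{snr}_\ell}$$
be the error of the Wiener filter, which knows $h$ and the noise spectrum. Fix $N\ge2$, let $K/L\to R$, and suppose that $e_W$ converges. We keep the same symbol for its limit.

At frequency $\ell$, the matrix $\Pi$ projects onto the line spanned by $(\hat y_n(\ell))_n$. Given $y$, the Wiener residual at this frequency is isotropic, so a fraction $1-1/N$ of its expected energy lies off that line. The inputs are exchangeable, and the frequencies are independent up to conjugate pairs. The law of large numbers therefore gives, in probability,
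$$\delta_n\to1/N,\qquad\langle u_n,(\Pi u)_n\rangle\to1-(1-1/N)e_W.$$
Theorem 3 applies as soon as
$$(N-1)(1-e_W)^2>\kappa,\tag{18}$$
and it gives
$$\Upsilon=\frac{R\,e_W\big(1-e_W+\frac1{N-1}\big)}{(1-e_W)^2-\frac\kappa{N-1}}.$$
No coherence or invertibility assumption on $h$ is needed. As $e_W\to0$, condition (18) becomes $LN>KN+L$, the count of equations and unknowns that [1] uses to interpret its phase diagrams.

*One-bit outputs.* Let $y_n=\operatorname{sign}(h*x_n)$ with $\|h\|=1$, and keep the same class. The coherence $\mu_h$ of [1] is the operator norm of convolution by $h$. Testing with the matched filter gives
$$1-e\ge\frac{\big(\sum_n\|h*u_n\|_1\big)^2}{\mu_h^2N^2L}.$$
Since $\mathbb E\|h*u_n\|_1\ge\sqrt{2L/\pi}$, we get $\mathbb Ee\le1-2/(\pi\mu_h^2)$. Average (14) over $x$ before choosing $\lambda$. In the regime of Theorem 1, the mean error is then at most $\Phi\big(1-2/(\pi\mu_h^2),\,1/N\big)+\varepsilon$. The receiver knows neither the filter nor the quantizer.

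*Exact nonlinear inversion.* Suppose that an unknown invertible filter is followed by an unknown pointwise nonlinearity whose inverse is a polynomial of degree $q$. Then $x$ lies in the class of filtered powers of $y$, which has $d=qL+1$. By Theorem 4(ii), one linear system recovers all but at most $qL/(L-K)$ inputs exactly up to scale, however large $N$ is.

## V. Conclusion

Random input subspaces let a receiver compete with a trained equalizer without any model of the system. At a fixed rate and for $1\ll N\ll L$, the worst-case error of receivers that know the subspaces is exactly $\Phi(e,\delta)$, and it is attained in polynomial time. For larger $N$, Theorem 4 still gives error at most $e+o(1)$ when $\delta\to0$ and $L\to\infty$. We have not determined the exact value when $N\gtrsim L$ and $\delta$ stays bounded away from zero.
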